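# SHARP HIGH-CONFIDENCE LIMITS OF CLUSTER-BASED VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For clustered data with known cluster probabilities, the COVER method lowers the variance governing the mean-square error from $\sigma^2=\sigma_{\rm in}^2+\sigma_{\rm bet}^2$ to the order of the in-cluster variance $\sigma_{\rm in}^2$. In this paper, we show that under the same second-moment conditions no algorithm keeps this gain at high confidence, and we compute how much can be kept. We consider smooth, $\nu$-strongly convex risks in fixed dimension with a bounded minimizer. There are $T$ samples, the failure probability is $e^{-\ell}$ with $1\ll\ell\ll T$, and every cluster is expected far more than $\ln T$ times. Write the minimax half-diameter of a confidence region as $\nu^{-1}\sqrt{2\mathcal V\ell/T}$. For a stream of $N$ equally likely clusters, $\mathcal V\to\sigma_{\rm in}^2$ if $\ell\ll T/N$, but $\mathcal V\to\sigma(\sigma+\sigma_{\rm in})/2$ if $\ell\gg T/N$. In the latter regime we also find the exact limits for cyclic and fully adaptive sampling. Both exceed $\sigma_{\rm in}^2$.

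***Index Terms*—** Variance reduction, Clustered data, Minimax lower bound, Confidence region, Data augmentation.

## 1. INTRODUCTION AND RELATED WORKS

Learning from data that fall into $N$ clusters leads to the problem

$$w^\star=\arg\min_{w\in\mathbb R^M}J(w)\triangleq\sum_{n=1}^Np_nJ_n(w),\qquad J_n(w)\triangleq\mathbb E\,Q(w;x^{(n)}),\tag{1}$$

where $x^{(n)}$ is a sample from cluster $n$ and the probabilities $p_n$ are known. The variance of the gradient noise at $w^\star$ splits into an in-cluster part and a between-cluster part, $\sigma^2=\sigma_{\rm in}^2+\sigma_{\rm bet}^2$. Yuan, Ying, and Sayed [1] showed that their COVER method with step-size $\mu$ has steady-state mean-square deviation (MSD) $O(\mu\sigma_{\rm in}^2)$, compared with $O(\mu\sigma^2)$ for stochastic gradient descent (SGD). They also interpret the MSD as a measure of confidence in the iterate.

This paper asks how far that interpretation can be taken. A Gaussian approximation suggests that, after $T$ samples, a good algorithm should satisfy

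$$\|w^\star-w_T\|\le\frac1\nu\sqrt{\frac{2\mathcal V\ell}{T}}\quad\text{with probability at least }1-e^{-\ell},\tag{2}$$

where $\nu$ is the strong-convexity constant and $\mathcal V\approx\sigma_{\rm in}^2$. For equally likely clusters, this fails for every streaming algorithm once $\ell$ is comparable to the number of epochs $T/N$. When $\ln T\ll T/N\ll\ell\ll T$, the best worst-case effective variance $\mathcal V$ has the following limits.

| Choice of clusters | Limit of $\mathcal V$ |
|---|---|
| Independent stream | $\frac12\sigma(\sigma+\sigma_{\rm in})$ |
| Cyclic or reshuffled epochs | $\sigma_{\rm bet}^2/\ln(\sigma^2/\sigma_{\rm in}^2)$ |
| Adaptive | $\max_{0<c\le\sigma_{\rm in}^2}\Big\{\sigma_{\rm in}^2-c+\frac{\sigma_{\rm bet}^2}{2\ln(1+\sigma_{\rm bet}^2/c)}\Big\}$ |

These values are lower bounds for (2). Under the assumptions of Section 2, they are exact for (2) when $M=1$, and exact for the half-diameter of a confidence region in every fixed dimension.

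**Contribution.** First, for streaming and balanced sampling, we determine the asymptotic minimax size of a confidence region for every cluster distribution with $Tp_{\min}\gg\ln T$. Second, we evaluate it in closed form in the main regimes. In the first row of the table, between one half and three quarters of $\sigma_{\rm bet}^2$ survives. Third, we solve the adaptive problem for equally likely clusters. The last two rows show that the loss is not caused only by clusters missing from the stream. Even a learner that chooses its clusters, as in data augmentation, reduces a large $\sigma_{\rm bet}^2$ by only a logarithmic factor.

The hard instances are quadratic and satisfy all the assumptions of [1]. They place large gradients on rare clusters, which those assumptions permit. The matching procedures store the data and know $\ell$ and the problem constants. We do not claim that they are computationally efficient.

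**Related Works in the Literature.** The methods in [1–4] remove $\sigma_{\rm bet}^2$ from bounds in expectation. High-probability upper bounds for SAG and SAGA on finite sums appear in [5]. For a scalar mean without cluster labels, the optimal effective variance is $\sigma^2$ [6, 7]. In Monte Carlo integration, high confidence is known to erode the benefit of randomization at the level of rates [8]. We know of no earlier sharp high-confidence constants under separate in-cluster and between-cluster constraints.

Two-point lower bounds are known to be tight, or nearly so, for linear functionals on convex classes [9, 10], and sharp results for moment classes appear in [11]. Without convexity they can be far from tight [12]. Our class is not convex, because mixing two instances turns between-cluster variance into in-cluster variance. The main work is therefore to attain the lower bound.

We borrow several tools. The extremal pair of distributions with given means and variances is due to Nishiyama [13]. Our estimator combines Catoni's function [6] with a dual empirical-likelihood statistic, which we control by mixing as in [14, 15]. The passage to general risks uses median boosting [16] and pairwise tests in the style of Le Cam and Birgé [17].

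## 2. PROBLEM FORMULATION

The learner observes $T$ pairs $(n_i,x_i)$, where $x_i$ is a fresh sample from cluster $n_i$. It knows $Q$, $p$, and the constants below, but not the distributions within the clusters.

**Assumption 1** (CONDITIONS ON RISK FUNCTIONS)**.** *Each $\nabla Q(\cdot;x)$ is $\delta$-Lipschitz. Each $J_n$ is $\nu$-strongly convex, with $\nabla J_n(w)=\mathbb E\nabla Q(w;x^{(n)})$. Moreover, $\|w^\star\|\le D$.* ■

**Assumption 2** (GRADIENT NOISE CONDITIONS)**.** *At the minimizer,*

$$\sum_np_n\mathbb E\|\nabla Q(w^\star;x^{(n)})-\nabla J_n(w^\star)\|^2\le\sigma_{\rm in}^2,\qquad\sum_np_n\|\nabla J_n(w^\star)\|^2\le\sigma_{\rm bet}^2.\tag{3}$$

**Assumption 3** (ASYMPTOTIC REGIME)**.** *The constants $M,\nu,\delta,D,\sigma_{\rm in},\sigma_{\rm bet}$ are positive and fixed, with $\nu\le\delta$. The quantities $N$, $p$, and $\epsilon=e^{-\ell}$ may depend on $T$. As $T\to\infty$,*

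$$\ell\to\infty,\qquad h\triangleq\ell/T\to0,\qquad Tp_{\min}/\ln T\to\infty.\tag{4}$$

We consider three sampling schemes.

- *Streaming:* the labels $n_i$ are independent with distribution $p$, as in [1].
- *Balanced:* each $Tp_n$ is an integer, and cluster $n$ is visited exactly $Tp_n$ times in an order independent of the data.
- *Adaptive:* the learner chooses each $n_i$ using all past observations.

Let $r$ be the infimum of all $r'$ for which some, possibly randomized, learner returns a set of diameter at most $2r'$ that contains $w^\star$ with probability at least $1-\epsilon$ on every instance satisfying Assumptions 1–2. The effective variance is

$$\mathcal V\triangleq\nu^2r^2/(2h).\tag{5}$$

Any guarantee of the form (2) yields a confidence ball, so its radius is at least $r$. Conversely, a set of diameter $2r'$ yields a point estimate with error at most $r'$ in each coordinate. By Jung's theorem, it also yields one with Euclidean error at most $r'\sqrt{2M/(M+1)}$; see [18] on this factor.

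In the proofs we fix $\eta\in(0,1/20)$, take $T$ large, and finally let $\eta\to0$. Constants in $O(\cdot)$ do not depend on $\eta$. We write $p(\mathcal A)=\sum_{n\in\mathcal A}p_n$.

### 2.1. The Two-Point Modulus

Define

$$\varphi(y)=\begin{cases}1-(1+y)^{-1/2}&\text{(streaming)},\\ \frac12\ln(1+y)&\text{(balanced)}.\end{cases}\tag{6}$$

Both functions are increasing and satisfy $\varphi(y)\le y/2$. The ratio $\psi(y)=y/\varphi(y)$ equals $1+y+\sqrt{1+y}$ in the first case and $2\int_0^1(1+y)^s\,ds$ in the second. Hence $\psi$ is increasing and concave, with $\psi(0)=2$.

Let $\Theta_\eta$ be the set of pairs $(m,v)\in\mathbb R^N\times(0,\infty)^N$ with

$$\sum_np_nv_n\le(1+\eta)\sigma_{\rm in}^2,\qquad\sum_np_nm_n^2\le(1+\eta)\sigma_{\rm bet}^2.$$

Call $\sum_np_n\varphi(d_n^2/v_n)$ the *cost* of a pair $(d,v)$. It is unchanged by the rescaling $(d,v)\mapsto(kd,k^2v)$. The modulus is

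$$\omega(h)\triangleq\sup\Big\{\sum_np_nd_n:\ (d,v)\in\Theta_0\text{ has cost at most }h\Big\}.\tag{7}$$

Finally, set

$$t_\star=\varphi(\sigma_{\rm bet}^2/\sigma_{\rm in}^2),\qquad V(t)=\tfrac12\sigma_{\rm in}^2\,\psi\big(\varphi^{-1}(\min\{t,t_\star\})\big).\tag{8}$$

The function $V$ is continuous and nondecreasing, with $V(0)=\sigma_{\rm in}^2$.

**Lemma 1** (PROPERTIES OF THE MODULUS)**.** *For every set $\mathcal A$ of clusters with $p(\mathcal A)\ge h/t_\star$,*

$$2hV\big(h/p(\mathcal A)\big)\le\omega(h)^2\le2hV(h/p_{\min}).\tag{9}$$

*In particular, $\omega(h)$ has order $\sqrt h$. Moreover,*

$$\omega((1+\eta)h)\le(1+\eta\sigma^2/\sigma_{\rm in}^2)^{1/2}\,\omega(h).\tag{10}$$

**Proof.** Take any positive weights $\pi_j$, and put $y_j=d_j^2/v_j$ and $c=\sum_j\pi_jv_j$. Since $d_j^2=\varphi(y_j)\,v_j\psi(y_j)$, the Cauchy–Schwarz and Jensen inequalities give

$$\Big(\sum_j\pi_jd_j\Big)^2\le\Big(\sum_j\pi_j\varphi(y_j)\Big)\,c\,\psi(\bar y),\qquad\bar y=\frac1c\sum_j\pi_jd_j^2.\tag{11}$$

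Apply this with $\pi=p$ to a feasible pair in (7), after increasing $v$ so that $c=\sigma_{\rm in}^2$. Then $\bar y\le\sigma_{\rm bet}^2/\sigma_{\rm in}^2$. Also, $\bar y$ is a weighted average of the $y_n$, each of which satisfies $\varphi(y_n)\le h/p_{\min}$. This proves the upper bound in (9).

For the lower bound, let $q=p(\mathcal A)$ and $y=\varphi^{-1}(h/q)$. Take $v_n=\sigma_{\rm in}^2/q$ and $d_n=\sqrt{yv_n}$ on $\mathcal A$, and $d_n=0$ elsewhere. The cost is $h$ and the squared objective is $\sigma_{\rm in}^2qy=2hV(h/q)$. An arbitrarily small rescaling leaves room for positive $v_n$ outside $\mathcal A$.

For (10), write $\varphi$ in terms of $z=d^2/(v+d^2)$. It becomes $1-\sqrt{1-z}$ or $-\frac12\ln(1-z)$, which is convex and vanishes at zero. Replacing $v_n$ by $v_n+\eta(v_n+d_n^2)$ therefore divides the cost by at least $1+\eta$. It increases $\sum_np_nv_n$ by at most $\eta\sigma^2$, and rescaling completes the proof. ■

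## 3. LOWER BOUND FOR ALL ALGORITHMS

Our hard instances have scalar data and the loss

$$Q(w;x)=\frac\nu2\|w\|^2-x\,e_1^{\mathsf T}w,\tag{12}$$

where $e_1$ is the first coordinate vector. Then $w^\star=\nu^{-1}(\mathbb Ex)e_1$, and the two sums in (3) are the in-cluster and between-cluster variances of $x$.

**Lemma 2** (LOWER BOUND)**.** *Under Assumptions 1–3, with streaming or balanced sampling, $r\ge(1-o(1))\,\omega(h)/\nu$.*

**Proof.** Take $(d,v)\in\Theta_0$ with cost at most $h'=(1-\eta)h$ and $\bar d=\sum_np_nd_n>0$. Put $s_n=\sqrt{v_n+d_n^2}$. In instance $\pm$, a sample from cluster $n$ equals $s_n\xi$, where $\xi\in\{-1,1\}$ has mean $\pm d_n/s_n$. This cluster has mean $\pm d_n$ and variance $v_n$. Since $\bar d=O(\sqrt h)$, both instances are admissible for large $T$.

A set of diameter less than $2\bar d/\nu$ misses at least one of the two minimizers. The two failure probabilities then sum to at least the overlap $\Omega=\sum\min\{\mathbb P_+,\mathbb P_-\}$, where the sum runs over all data sequences.

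Let $\rho_n=\sqrt{v_n}/s_n$ and $L_n=\operatorname{artanh}(d_n/s_n)$. Then $1\pm\xi d_n/s_n=\rho_ne^{\pm\xi L_n}$ and $\cosh L_n=1/\rho_n$. Given the labels, the overlap is

$$\Big(\prod_i\rho_{n_i}\Big)\,\mathbb E\,e^{-|\sum_i\xi_iL_{n_i}|}\ge\Big(\prod_i\rho_{n_i}\Big)\exp\Big(-\sqrt{\textstyle\sum_iL_{n_i}^2}\Big),\tag{13}$$

where the expectation is over independent uniform signs.

*Balanced sampling.* Put $\kappa_n=\ln\cosh L_n$. The cost is $\sum_np_n\kappa_n\le h'$, so the product in (13) is at least $e^{-Th'}$ and $\kappa_n\le h/p_{\min}$. Comparing derivatives gives $\ln\cosh L\ge\sqrt{1+L^2}-1$, so $L_n^2\le2\kappa_n+\kappa_n^2$. Hence

$$\sum_iL_{n_i}^2\le2\ell+\ell^2/(Tp_{\min})=o(\ell^2).$$

*Streaming.* Now $\bar\rho=\sum_np_n\rho_n\ge1-h'$. Averaging (13) over the labels gives $\bar\rho^T$ times an expectation under independent labels with distribution $p_n\rho_n/\bar\rho$. Since $L^2\le2(\cosh L-1)$, the mean of $L_{n_i}^2$ under that distribution is at most $2h'/(1-h')$. By Jensen's inequality,

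$$\Omega\ge(1-h')^T\exp\big(-\sqrt{2Th'/(1-h')}\big).$$

In both cases $\Omega\ge e^{-(1-\eta+o(1))\ell}>2\epsilon$, uniformly in $(d,v)$. Thus $r\ge\omega(h')/\nu$, and (10) completes the proof. ■

The lemma applies to the $T$-th COVER iterate for every step-size and relaxation coefficient. Data received before a change of distribution can be treated as internal randomness. In a tracking problem, $T$ may therefore be read as the time since the change.

## 4. A CLUSTER-BASED CONFIDENCE METHOD

We first solve a *scalar problem* under streaming or balanced sampling. The samples are real, and cluster $n$ has mean $m_n$ and variance at most $v_n$, for an unknown $(m,v)\in\Theta_\eta$. The target is $\sum_np_nm_n$.

Let $\lambda_n=Tp_n$, and let $K_n$ be the number of samples from cluster $n$. For a hypothesized pair $(m,v)$, let $\mathcal G_n$ be the set of nonnegative polynomials $g$ of degree at most two with $g(m_n)+v_ng''/2=1$. Define

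$$H_n=\sup_{u>0}\{K_n\ln u-\lambda_n(u-1)\},\qquad I_n=\max_{g\in\mathcal G_n}\sum_{i:n_i=n}\ln g(x_i),\qquad U_n=H_n+I_n.\tag{14}$$

Both $H_n$ and $I_n$ are nonnegative, and $H_n=0$ under balanced sampling. With $F(z)=1+z+z^2/2$ and $\theta_n=\theta\lambda_n/K_n$, also define

$$C_n(\theta)=\sum_{i:n_i=n}\Big[\ln F\big(\theta_n(x_i-m_n)\big)-\tfrac12\theta_n^2v_n\Big],\tag{15}$$

which is zero if $K_n=0$.

The statistic $U_n$ detects a large discrepancy in one cluster, but it carries a logarithmic penalty that we cannot afford to pay $N$ times. The statistic $C_n$ accumulates small discrepancies with no penalty. The algorithm takes the stronger evidence from each cluster.

---

**Algorithm 1.** Scalar estimation from clustered data

**Initialization:** $\tau=\ln(eN(T+1)^3)$ and $\Gamma=\{j/\sqrt T:\ j\in\mathbb Z,\ |j|\le\ell\}$.

**Test:** call $(m,v)\in\Theta_\eta$ *plausible* if

$$\sum_{n=1}^N\max\{U_n-\tau,\ C_n(\theta)\}\le\ell+2\ln\ell\quad\text{for all }\theta\in\Gamma.\tag{16}$$

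**Output:** the midpoint of the infimum and supremum of $\sum_np_nm_n$ over plausible pairs, or zero if there are none.

---

By (4), we have $N\le T$ for large $T$, so $\tau=O(\ln T)=o(Tp_{\min})$.

**Lemma 3** (COVERAGE)**.** *The true pair is plausible with probability $1-o(\epsilon)$, uniformly over scalar instances.*

**Proof.** Given the labels, the clusters are independent. Since $\mathbb EF(\theta_n(x^{(n)}-m_n))\le1+\theta_n^2v_n/2$, the conditional mean of $e^{C_n(\theta)}$ is at most one.

With $z=(x-m_n)/\sqrt{v_n}$, the members of $\mathcal G_n$ are $1+\alpha z+\beta(z^2-1)$ with $\alpha^2\le4\beta(1-\beta)$. Thus $\mathcal G_n$ is a planar convex body, and each member satisfies $\mathbb Eg(x^{(n)})\le1$. Let $g^\star$ attain $I_n$. The subset $(K_ng^\star+\mathcal G_n)/(K_n+1)$ has relative area $(K_n+1)^{-2}$, and on it $\prod_{i:n_i=n}g(x_i)\ge e^{I_n-1}$. Hence $e^{I_n}$ is at most $e(K_n+1)^2$ times the uniform average of this product over $\mathcal G_n$. Its conditional mean is therefore at most $e(T+1)^2$.

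Under streaming, for any fixed $u_1,\dots,u_N\ge0$ and $\bar u=\sum_np_nu_n$,

$$\mathbb E\prod_nu_n^{K_n}e^{-\lambda_n(u_n-1)}=(\bar ue^{1-\bar u})^T\le1,$$

with $0^0=1$. The factor $e^{H_n}$ corresponds to $u_n=K_n/\lambda_n$, which has $T+1$ possible values. Summing over these values for $n\in\mathcal A$, with $u_n=1$ elsewhere, gives $\mathbb E\prod_{n\in\mathcal A}e^{H_n}\le(T+1)^{|\mathcal A|}$. This bound is trivial under balanced sampling.

Expanding the product over clusters now gives

$$\mathbb E\prod_n\big(e^{U_n-\tau}+e^{C_n(\theta)}\big)\le\sum_{\mathcal A}N^{-|\mathcal A|}\le e.$$

By Markov's inequality and a union bound over $\Gamma$, condition (16) fails with probability at most $e(2\ell+1)\epsilon/\ell^2$. ■

We next compare two pairs $(m,v)$ and $(m',v')$. Primes mark the statistics of the second pair, and

$$d_n=\frac{m_n'-m_n}2,\qquad\bar v_n=\frac{v_n+v_n'}2,\qquad y_n=\frac{d_n^2}{\bar v_n},\qquad\bar U_n=\frac{U_n+U_n'}2.$$

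**Lemma 4** (PAIRWISE EVIDENCE)**.** *For every data set,*

$$\bar U_n\ge\lambda_n\varphi(y_n).\tag{17}$$

*If $K_n>0$, then also*

$$\frac{C_n(\theta)+C_n'(-\theta)}2\ge\lambda_n\Big[\theta d_n-\frac{\lambda_n}{K_n}(1+2y_n)\frac{\theta^2\bar v_n}2\Big].\tag{18}$$

**Proof.** Drop the cluster index and translate so that $m=-d$ and $m'=d$. Put $s^2=\bar v+d^2$ and

$$g_\pm(x)=(s^2\pm dx)^2+s^2\bar v.$$

The normalizing constants $g_+(-d)+vd^2$ and $g_-(d)+v'd^2$ have average $2s^2\bar v$, so their product is at most $4s^4\bar v^2$. By Cauchy–Schwarz, $g_+(x)g_-(x)\ge4s^6\bar v$ for all $x$. The normalized polynomials thus have product at least $s^2/\bar v=1+y$, and

$$I+I'\ge K\ln(1+y).$$

This proves (17) for balanced sampling. For streaming, also take $u=(1+y)^{-1/2}$ in (14).

For (18), let $z=\theta_n(x-m)$, $z'=-\theta_n(x-m')$, and $u=(z+z')/2=\theta_nd$. Since $F(z)=((1+z)^2+1)/2$, we have $F\ge1/2$, and Cauchy–Schwarz gives $F(z)F(z')\ge(1+u)^2$. Hence

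$$\tfrac12\ln\big(F(z)F(z')\big)\ge\ln\max\{1+u,\tfrac12\}\ge u-u^2.$$

Summing over the cluster gives (18). ■

Fix a set $\mathcal S$ of excluded clusters, which is empty until Section 6. Let $\mathcal A$ consist of the clusters outside $\mathcal S$ with $\bar U_n>\eta^2\lambda_n$, and let $\mathcal B$ consist of the other clusters outside $\mathcal S$. Put

$$h_{\mathcal A}=\frac1T\sum_{n\in\mathcal A}\bar U_n,\qquad X=\sum_{n\in\mathcal B}p_nd_n,\qquad W=(1+2\eta)\sum_{n\in\mathcal B}p_n\bar v_n+\eta.$$

**Lemma 5** (SEPARATION)**.** *If both pairs are plausible and $|\mathcal S|\tau=o(\ell)$, then for large $T$,*

$$h_{\mathcal A}+\frac{X^2}{2W}\le(1+2\eta)h.\tag{19}$$

*Consequently, Algorithm 1 has error at most $(1+O(\eta))\,\omega(h)$ with probability $1-o(\epsilon)$.*

**Proof.** On $\mathcal A$ we have $\bar U_n-\tau\ge(1-\eta)\bar U_n$ for large $T$. On $\mathcal S$ we have $\bar U_n-\tau\ge-\tau$.

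On $\mathcal B$, relation (17) gives $y_n\le3\eta^2$. Moreover, $H_n\le\eta^2\lambda_n$, while $H_n\ge(\lambda_n-K_n)^2/(2\lambda_n)$ whenever $K_n\le\lambda_n$. Hence $K_n\ge(1-\sqrt2\eta)\lambda_n$, and so $(\lambda_n/K_n)(1+2y_n)\le1+2\eta$.

Average (16) for the first pair at $\theta$ and for the second at $-\theta$. Using (18) on $\mathcal B$, we obtain

$$(1-\eta)h_{\mathcal A}+\theta X-\tfrac12\theta^2W\le(1+o(1))h\quad\text{for all }\theta\in\Gamma.$$

The maximizer $X/W$ lies within the range of $\Gamma$. Otherwise an endpoint would make the left side at least $\eta\lfloor\ell\rfloor^2/(2T)$, which is much larger than $h$. Rounding $X/W$ to $\Gamma$ loses at most $W/(8T)=o(h)$. This proves (19).

Now take $\mathcal S=\emptyset$. The pair $(d,\bar v)$ lies in $\Theta_\eta$ by convexity. Replace each of its entries in $\mathcal B$ by $(X/p(\mathcal B),W/p(\mathcal B))$. This preserves $\sum_np_nd_n$, does not increase $\sum_np_nd_n^2$, and increases $\sum_np_n\bar v_n$ by $O(\eta)$. By (17) and $\varphi(y)\le y/2$, the new cost is at most the left side of (19). Rescaling and (10) give

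$$\sum_np_nd_n\le(1+O(\eta))\,\omega(h).$$

This bounds half the range of plausible means, and Lemma 3 completes the proof. ■

## 5. HIGH-CONFIDENCE PERFORMANCE

We now return to problem (1).

**Lemma 6** (FROM MEANS TO RISKS)**.** *Consider streaming or balanced sampling under Assumptions 1–3. If the scalar problem can be solved with error at most $r_0$ and failure probability uniformly $o(\epsilon)$, then $r\le r_0/\nu+O(\eta)\sqrt h$.*

**Proof.** *A rough estimate.* On a stream, run SGD from zero with step-sizes $\mu_i=2/(\nu(i+i_0))$, where $i_0=4\delta^2/\nu^2$. Since $\mathbb E\|\nabla Q(w;x)\|^2\le2\delta^2\|w-w^\star\|^2+2\sigma^2$, its MSD $E_i$ satisfies $E_i\le(1-\mu_i\nu)E_{i-1}+2\mu_i^2\sigma^2$. Therefore

$$(i+i_0)^2E_i\le(i+i_0-1)^2E_{i-1}+8\sigma^2/\nu^2,$$

and $E_i=O(1/i)$.

Make $k=\lceil16\ell\rceil$ independent runs of length $\lfloor T/(2k)\rfloor$. For a suitable constant $c_0$, each ends within $c_0\sqrt h/3$ of $w^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so except with probability $e^{-2\ell}$. Choose an output $\widehat w$ that is within $2c_0\sqrt h/3$ of more than half of the outputs. On this event, $\|\widehat w-w^\star\|\le c_0\sqrt h$.

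With balanced data, simulate the stream by drawing $\lfloor T/2\rfloor$ independent labels, conditioned on requesting no cluster more than $\lambda_n$ times. By Chernoff's bound, the conditioning event has probability at least $1-Ne^{-Tp_{\min}/6}\ge1/2$. The failure probability therefore at most doubles.

*Refinement.* Put $\zeta=\eta\sqrt h$ and $R=(r_0+\delta\zeta)/\nu$. Fix a cubic lattice with covering radius $\zeta$. Its points within $(c_0+1)\sqrt h$ of $\widehat w$ are the candidates. Their number is bounded independently of $T$.

For each unordered pair of candidates, fix an orientation $(w,w')$ and apply the scalar estimator to

$$\frac{(w'-w)^{\mathsf T}}{\|w'-w\|}\,\nabla Q\Big(\frac{w+w'}2;x_i\Big),\qquad i=1,\dots,T.\tag{20}$$

Call the result $\widehat m(w,w')$, and set $\widehat m(w',w)=-\widehat m(w,w')$. Retain $w$ if $\widehat m(w,w')>0$ for all candidates $w'$ with $\|w'-w\|>2R$. By antisymmetry, any two retained points are within $2R$ of each other. Return their $\zeta$-neighborhood, which has diameter at most $2(R+\zeta)$.

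To verify coverage, consider all pairs of lattice points within $(2c_0+1)\sqrt h$ of $w^\star$. This family is deterministic and has bounded size. It contains every tested pair when the rough estimate succeeds. For these pairs, the Lipschitz condition and Minkowski's inequality show that (20) has average in-cluster variance at most $(\sigma_{\rm in}+O(\sqrt h))^2$ and average squared cluster mean at most $(\sigma_{\rm bet}+O(\sqrt h))^2$. Each is therefore a scalar instance for large $T$. All their estimates are accurate to $r_0$ with probability $1-o(\epsilon)$.

Let $w$ be a lattice point nearest to $w^\star$. It is a candidate when the rough estimate succeeds. If $\|w'-w\|>2R$, strong convexity shows that the mean of (20) exceeds $\nu R-\|\nabla J(w)\|\ge r_0$. Thus $w$ is retained and the returned set contains $w^\star$. ■

**Theorem 1** (MINIMAX CONFIDENCE REGION)**.** *Under Assumptions 1–3, with streaming or balanced sampling,*

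$$r=(1+o(1))\,\omega(\ell/T)/\nu.\tag{21}$$

*Moreover, with $t=\ell/(Tp_{\min})$:*

1. *$\mathcal V\le V(t)+o(1)$, with equality if $t\le t_\star$.*
2. *If $Tp_{\max}=o(\ell)$, then $\mathcal V\to V(t_\star)$.*

**Proof.** Lemma 2 gives the lower bound in (21). Lemmas 5 and 6 give the upper bound as $\eta\to0$, because $\omega(h)$ has order $\sqrt h$.

The first claim follows from (9), taking $\mathcal A$ to be a rarest cluster. For the second, add clusters to $\mathcal A$ until $p(\mathcal A)\ge h/t_\star$. Then $p(\mathcal A)=(1+o(1))h/t_\star$, and the two bounds in (9) agree asymptotically. ■

For streaming, $t_\star=1-\sigma_{\rm in}/\sigma$, and (8) becomes

$$V(t)=\sigma_{\rm in}^2\,\frac{1-t/2}{(1-t)^2}\quad(t\le t_\star),\qquad V(t_\star)=\frac{\sigma(\sigma+\sigma_{\rm in})}2.\tag{22}$$

For balanced sampling, $t_\star=\ln(\sigma/\sigma_{\rm in})$, and

$$V(t)=\sigma_{\rm in}^2\,\frac{e^{2t}-1}{2t}\quad(t\le t_\star),\qquad V(t_\star)=\frac{\sigma_{\rm bet}^2}{\ln(\sigma^2/\sigma_{\rm in}^2)}.\tag{23}$$

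Both curves start at $\sigma_{\rm in}^2$, the variance that governs the MSD in [1]. At the top of (22), the surviving fraction of the between-cluster variance is

$$\frac{V(t_\star)-\sigma_{\rm in}^2}{\sigma_{\rm bet}^2}=\frac{\sigma+2\sigma_{\rm in}}{2(\sigma+\sigma_{\rm in})}\in\Big(\frac12,\frac34\Big).$$

## 6. DATA AUGMENTATION WITH ADAPTIVE SAMPLING

In the data-augmentation application of [1], each cluster consists of the perturbations of one training example. The learner can then revisit any cluster whose gradients look large. Define

$$V_1(c)=\frac{\sigma_{\rm bet}^2}{2\ln(1+\sigma_{\rm bet}^2/c)},\qquad V_{\rm ad}=\max_{0<c\le\sigma_{\rm in}^2}\{\sigma_{\rm in}^2-c+V_1(c)\}.\tag{24}$$

As $c\to0$, we have $V_1(c)\to0$ and $V_1(c)/c\to\infty$. Hence the maximum is attained and $V_{\rm ad}>\sigma_{\rm in}^2$.

**Theorem 2** (ADAPTIVE SAMPLING)**.** *Under Assumptions 1–3, suppose that $p_n=1/N$ and $T/N=o(\ell)$. With adaptive sampling, $\mathcal V\to V_{\rm ad}$.*

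**Proof.** *Lower bound.* We build clusters that have large means but can appear ordinary. Fix $c\in(0,\sigma_{\rm in}^2)$ and set

$$s^2=\sigma_{\rm in}^2-c,\qquad V_c=s^2+V_1(c),\qquad\theta=\sqrt{2(1-\eta)h/V_c},\qquad\beta=\frac c{c+\sigma_{\rm bet}^2}.$$

Let $q$ be the largest multiple of $1/N$ with $\sigma_{\rm bet}\sqrt q\le\theta V_1(c)$. Since $Nh\to\infty$, the two sides are asymptotically equal.

Use the loss (12). In a reference run, answer the learner's $i$-th request with $s\xi_i$, where the $\xi_i$ are independent uniform signs. Let $\mathcal H$ consist of the $qN$ clusters with the fewest expected requests, and let $K$ count the requests to $\mathcal H$. Then $\mathbb E_0K\le Tq$, where $\mathbb E_0$ refers to the reference run.

In instance $\pm$, a sample equals $s\xi\pm\chi$, where the sign $\xi$ has mean $\pm\theta s$ and $\chi$ is independent of $\xi$. Outside $\mathcal H$, set $\chi=0$. Inside $\mathcal H$, let $\chi=0$ with probability $\beta$, and $\chi=\sigma_{\rm bet}/((1-\beta)\sqrt q)$ otherwise. The in-cluster variance is at most $s^2+c=\sigma_{\rm in}^2$, and the between-cluster variance is at most $\sigma_{\rm bet}^2$. The overall mean is $\pm\bar d$, where

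$$\bar d=\theta s^2+\sigma_{\rm bet}\sqrt q=(1-o(1))\,\theta V_c.$$

If every drawn $\chi$ vanishes, the learner behaves as in the reference run. Put $L=\operatorname{artanh}(\theta s)$. As in (13), if the returned set has diameter less than $2\bar d/\nu$, the two failure probabilities sum to at least

$$(1-\theta^2s^2)^{T/2}\,\mathbb E_0\big[e^{-L|\sum_i\xi_i|}\beta^K\big]\ge(1-\theta^2s^2)^{T/2}\,e^{-L\sqrt T}\beta^{Tq},$$

by Jensen's inequality. Here $L\sqrt T=o(\ell)$ and $q\ln(1/\beta)\le\theta^2V_1(c)/2$. The right side is therefore at least $e^{-(1-\eta+o(1))\ell}>2\epsilon$. Hence $\liminf\mathcal V\ge(1-\eta)V_c$. Let $\eta\to0$ and optimize over $c$.

*Upper bound.* We first solve the scalar problem using a balanced sample of size $T$, with $\lambda=T/N$ samples per cluster, followed by $o(T)$ further samples.

Put $\gamma=\eta^4$ and $B=\gamma/\sqrt h$. Let $\mathcal S$ contain the clusters in which more than $\gamma\lambda$ samples satisfy $|x_i|>B$. The total number $Z$ of such samples is a sum of independent indicators, so $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Also, $\mathbb EZ\le(1+\eta)\sigma^2\ell/\gamma^2$ by Markov's inequality. Except with probability $e^{-2\ell}$, we have $Z\le2\mathbb EZ+2\ell$. On this event, for a constant $c_\eta$,

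$$p(\mathcal S)\le c_\eta h,\qquad|\mathcal S|\tau\le c_\eta\ell\tau/\lambda=o(\ell).$$

If $\mathcal S$ is nonempty, draw $\lceil\sqrt{T\ell}\rceil$ new samples from uniformly random clusters in $\mathcal S$. Their second moment is at most $(1+\eta)\sigma^2/p(\mathcal S)$. Take the median of $\lceil16\ell\rceil$ block means and multiply it by $p(\mathcal S)$. By the Chebyshev and Hoeffding inequalities, this estimates $\sum_{n\in\mathcal S}p_nm_n$ to within $O(\sqrt{c_\eta}\,h^{3/4})\le h^{2/3}$, except with probability $e^{-2\ell}$.

Run Algorithm 1 on the balanced sample, keeping only the plausible pairs that agree with this estimate to within $h^{2/3}$. The true pair is kept with probability $1-o(\epsilon)$. For any two kept pairs, (19) holds and

$$\sum_{n\in\mathcal S}p_nd_n\le h^{2/3},\qquad p(\mathcal A)\le h_{\mathcal A}/\eta^2\le2h/\eta^2.\tag{25}$$

It remains to bound the contribution of $\mathcal A$. For $n\notin\mathcal S$, put $\Delta_n=\max\{|m_n|-B,0\}$. If $m_n>B$, the polynomial

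$$g(x)=\gamma+(1-\gamma)\frac{(v_n+\Delta_n(m_n-x))^2}{v_n(v_n+\Delta_n^2)}$$

belongs to $\mathcal G_n$. It is at least $\gamma$ everywhere, and at least $(1-\gamma)(1+\Delta_n^2/v_n)$ on $[-B,B]$. Therefore

$$I_n/\lambda\ge(1-\gamma)\ln(1+\Delta_n^2/v_n)+(1-\gamma)\ln(1-\gamma)+\gamma\ln\gamma.$$

This also holds for $m_n<-B$ by reflection, and trivially for $\Delta_n=0$. The last two terms are $O(\eta^3)$. With (25), we obtain

$$\frac12\sum_{n\in\mathcal A}p_n\Big[\ln\Big(1+\frac{\Delta_n^2}{v_n}\Big)+\ln\Big(1+\frac{\Delta_n'^2}{v_n'}\Big)\Big]\le h_{\mathcal A}+O(\eta)h.$$

Let $Y=\frac12\sum_{n\in\mathcal A}p_n(\Delta_n+\Delta_n')$. If $\mathcal A$ is nonempty, define $c\in(0,\sigma_{\rm in}^2]$ by $(1+\eta)c=\sum_{n\in\mathcal A}p_n\bar v_n$. Apply (11), with the balanced $\varphi$, to the entries $(\Delta_n,v_n)$ and $(\Delta_n',v_n')$ for $n\in\mathcal A$, each with weight $p_n/2$. This gives

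$$Y^2\le2(1+\eta)V_1(c)\,\big(h_{\mathcal A}+O(\eta)h\big).$$

Also, $W\le\sigma_{\rm in}^2-c+O(\eta)$. By Cauchy–Schwarz and (19),

$$(X+Y)^2\le\big(W+(1+\eta)V_1(c)\big)\Big(\frac{X^2}W+2h_{\mathcal A}+O(\eta)h\Big)\le2h\big(V_{\rm ad}+O(\eta)\big).$$

If $\mathcal A$ is empty, the final bound follows directly from (19). In either case, (25) gives

$$\sum_np_nd_n\le X+Y+Bp(\mathcal A)+h^{2/3}\le(1+O(\eta))\sqrt{2hV_{\rm ad}},$$

which bounds the error of the midpoint estimate.

For general risks, use this estimator in the proof of Lemma 6. All tests share the balanced sample, and each tested pair receives its own second-stage samples. For the union bound, such samples may be imagined for the untested pairs as well. The number of tests is bounded, so the second stage uses $o(T)$ samples in total. To respect the budget, take a balanced sample of size $N\lfloor(1-\eta)T/N\rfloor$ instead of $T$. This changes $h$ by a factor $1+O(\eta)$. Letting $\eta\to0$ gives $\limsup\mathcal V\le V_{\rm ad}$. ■

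As an illustration, take $\sigma_{\rm in}^2=1$ and $\sigma_{\rm bet}^2=99$. The MSD comparison suggests that the effective variance falls from $100$ to $1$. For equally likely clusters with $\ln T\ll T/N\ll\ell\ll T$, formulas (22)–(24) show that its best worst-case value is instead $55$ for streaming, about $21.5$ for balanced sampling, and about $10.7$ for adaptive sampling.
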